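# The Limits of Whittle's Product Formula in Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whittle's proof of the Gittins index theorem writes the value of a discounted bandit as an integral of products of one-arm functions. With rewards and values normalized to $[0,1]$, we prove that (a) for two arms with switching costs, a formula of this kind exists if and only if the two costs sum to zero or to at least one; and (b) if arms instead fail, with probabilities below one that do not depend on use, and pay nothing afterwards, one exists if and only if there are at most two arms or no arm can fail. In the negative cases, accuracy $\varepsilon$ requires $\exp(\Omega(\varepsilon^{-1/3}))$ product terms. The exponent $1/3$ is exact for arms that reveal their type in one play.

## 1. Introduction and Summary

Whittle (1980, 1982) proved the index theorem of Gittins and Jones (1974) by exhibiting the value function. In the normalization of section 2, it is

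$$V(G_1,\dots,G_K)=1-\int_0^1\prod_{k=1}^K\varphi_k'(G_k;m)\,dm, \tag{1.1}$$

where each factor depends only on the prior $G_k$ on one arm. A Riemann sum gives $V$ within $\varepsilon$ using $O(1/\varepsilon)$ products.

Banks and Sundaram (1991) proposed to carry this method to two further models. For a cost of switching away from an arm, they offered a version of (1.1) whose factors may also depend on which arm is in use. For arms that fail at random, they showed that the method works if only the arm in use can fail, and gave a two-armed example in which the index strategy is suboptimal otherwise. The first claim did not survive: Banks and Sundaram (1994) showed that switching costs rule out an optimal index.[^1] That result does not exclude a product formula with other factors, a short approximate formula, or a rule that ranks arms by combining features of several arms. We ask how far the method can be taken when all of these are allowed.

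Section 3 treats switching costs. With two arms, a product formula exists exactly when a round trip between them is free or is never worthwhile. Otherwise, at every discount factor, accuracy $\varepsilon$ needs $\exp(\Omega(\varepsilon^{-1/3}))$ products (Theorem 1). The obstruction extends to decisions. With four arms, two of them costly to leave, an $\varepsilon$-optimal rule that ranks arms by sums of products needs $\exp(\Omega(\varepsilon^{-1/4}))$ terms (Theorem 2). An index is the case of one term.

Section 4 treats failure without switching costs. With two arms, both the product formula and the index theorem survive the failure of idle arms, provided that the index may use both arms' failure parameters (Theorem 3). With three arms, failure that does not depend on use already produces the lower bound of Theorem 1 (Theorem 4).

Section 5 gives upper bounds for a fixed number of arms (Theorem 5). For arms that reveal their type in one play, as in both examples of Banks and Sundaram (1991), $\exp(\varepsilon^{-1/3}\operatorname{polylog}(1/\varepsilon))$ products suffice. Our lower bounds use only such arms, so the exponent $1/3$ is exact for them. For arbitrary priors we obtain $\exp(O(\varepsilon^{-p}))$ for some finite $p$. We do not determine the best $p$, or the exact exponent for decision rules.

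The earlier negative results closest to ours concern indices: Banks and Sundaram (1994) for switching costs, and Dayanik, Powell and Yamazaki (2008) for intermittently available arms. Asawa and Teneketzis (1996) characterize optimal switching in part by indices, and Brown and Smith (2013) use Whittle's integral as an upper bound for bandits with controlled arms. We know of no earlier lower bound on product formulas for bandit values. Our tools come from communication complexity, and are credited where they appear.

[^1]: Step 4 of the 1991 proof treats the factors of the arms not selected as unchanged by a switch. The factor of the arm just abandoned does change.

## 2. Bandit Problems and Product Formulas

Subsections 2.1 and 2.2 give the definitions. Subsection 2.3 recalls Whittle's theorem, and subsection 2.4 provides the test used in Theorems 1 and 4.

### 2.1. The Model

There are $K$ independent arms. The prior $G_k$ is a probability measure on reward distributions on $[0,1]$. One arm is played in each period, and its prior is updated. The period-$t$ reward has weight $(1-\delta)\delta^t$, where $\delta\in(0,1)$. Switching away from arm $k$ in period $t$ costs $\delta^tc_k$, where $c_k\ge0$.

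At the end of each period, each live arm $k$ fails independently, with probability $\lambda_k$ if it was in use and $\rho_k$ if it was idle. Failure is observed, and a failed arm pays $a_k\in[0,1]$ forever. These parameters, with $K$, form the ***environment***. Unspecified constants depend only on the environment.

The ***regime*** $\omega$ records the live arms and the ***incumbent***, the arm last used. The value lies in $[0,1]$ and satisfies $V(G,\omega)=\max_kQ_k(G,\omega)$, where

$$Q_k(G,\omega)=(1-\delta)r_k-c(\omega,k)+\delta\sum_{\omega'}\pi(\omega'|\omega,k)\,P_kV(G,\omega'). \tag{2.1}$$

Here $r_k$ is the current mean of arm $k$, $c(\omega,k)$ is the cost incurred, and $\pi$ is the law of the next regime. The operator $P_k$ averages over the posterior on arm $k$, and is the identity if that arm has failed. When $\omega$ is omitted, all arms are alive and arm 1 is the incumbent.

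A prior is ***revealing*** if it is a mixture of point masses. The arm then pays a constant, its ***type***, which one play discloses. We identify such a prior with the law of the type.

### 2.2. Product Formulas

A ***product formula*** is a function

$$A(G)=\int\prod_{k=1}^Kf_k(G_k,\theta)\,\nu(d\theta),$$

where $\nu$ is a finite measure on any measurable space and the $f_k$ are measurable with $|f_k|\le1$. Its ***weight*** is the total mass of $\nu$. A ***formula of length*** $N$ is a sum $\sum_{i=1}^N\prod_kf_{ki}(G_k)$ with arbitrary real factors. If these factors are measurable and bounded by 1, the formula has ***size*** $N$. Size bounds both weight and length.

Let $W(\varepsilon)$ be the infimum of the weights, and $N(\varepsilon)$ the least length, of formulas that are within $\varepsilon$ of $V$ at all revealing priors. We shall prove bounds of the form

$$\min\{W(\varepsilon),N(\varepsilon)\}\ge\exp(\kappa\varepsilon^{-1/3})\quad\text{for some }\kappa>0\text{ and all small }\varepsilon. \tag{2.2}$$

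Such a bound applies a fortiori to approximation at all priors. It also implies that $V$ is not a product formula, since $W$ would then be bounded.

### 2.3. Whittle's Theorem

We need the version with arm-specific discount factors, which is the semi-Markov form of the index theorem (Whittle, 1982; Gittins, 1989). Let arm $k$ have state $x_k$, transition operator $P_k$, bounded reward $R_k$ and discount factor $\beta_k\in[0,1)$. Let $\varphi_k(x_k;m)$ be the bounded solution of $\varphi_k=\max\{m,R_k+\beta_kP_k\varphi_k\}$.

For some $B$, this function is convex in $m$, constant for $m\le-B$, and equal to $m$ for $m\ge B$. Its right derivative $\varphi_k'$ is therefore the distribution function of a variable $\Gamma_k\in[-B,B]$, and $\varphi_k(x_k;m)=E\max\{\Gamma_k,m\}$. The ***index*** $\mu_k(x_k)=\inf\{m:\varphi_k(x_k;m)=m\}$ is the top of the support of $\Gamma_k$.

**Theorem 0** *(Gittins and Jones; Whittle). The bounded solution of $U=\max_k\{R_k+\beta_kP_kU\}$ is $U=B-\int_{-B}^B\prod_k\varphi_k'\,dm$. The maximum is attained by the arms of largest index.*

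Indeed, this expression is $E\max_k\Gamma_k$ for independent $\Gamma_k$. It thus equals $E\varphi_k(x_k;M)$, where $M=\max_{j\ne k}\Gamma_j$. Hence $U-R_k-\beta_kP_kU$ is the expectation of $(\varphi_k-R_k-\beta_kP_k\varphi_k)(x_k;M)$. This integrand is nonnegative, and vanishes exactly when $M\le\mu_k$.

Taking $R_k=(1-\delta)r_k$ and $\beta_k=\delta$ gives $\Gamma_k\in[0,1]$ and (1.1).

### 2.4. A Test for the Lower Bound

We first encode an inner product in two distributions.[^2] Let $I$ be uniform on $\{1,\dots,n\}$. Let $Z$ be independent of $I$, equal to $-1$ with probability $2/3$ and to $2$ otherwise. For $u\in\{\pm1\}^n$, put

$$S_u=\frac1n\Big(I-\frac12+\frac{u_IZ}{5}\Big)\in(0,1).$$

For $v\in\{\pm1\}^n$, let $S_v'$ be an independent copy of $S_{-v}$, built from $(I',Z')$. Both variables have mean $1/2$.

Given $I\ne I'$, the expected maximum of $S_u$ and $S'_v$ does not depend on $(u,v)$. For $I=I'=i$, we use $E|u_iZ+v_iZ'|=(14+2u_iv_i)/9$. It follows that, for a constant $M_n$,

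$$E\max\{S_u,S_v'\}=M_n+\sigma,\qquad \sigma=\sigma(u,v):=\frac{\langle u,v\rangle}{45n^3}. \tag{2.3}$$

**Lemma 1** *Let $\gamma_0>0$. Suppose that, for each $n$ divisible by 8, there are revealing priors $G_1^u,G_2^v,G_3,\dots,G_K$ at which*

$$V=b+\gamma'\sigma+\gamma\sigma^+,$$

*where $b,\gamma'\in[0,1]$ and $\gamma\ge\gamma_0$ do not depend on $(u,v)$. Then (2.2) holds.*

**Proof:** Steps 1 and 2 are an instance of the method of Razborov (2003) and Sherstov (2011). We use the theorem of Paturi (1992): for an absolute $\kappa_0>0$, a polynomial within $1/3$ of the $\{0,1\}$-valued majority function on $\{\pm1\}^r$, $r$ odd, has degree at least $\kappa_0r$.

*Step 1:* Let $n=4m$ with $m$ even. Suppose that $A(u,v)=\int f(u,\theta)g(v,\theta)\,d\nu$ has weight $W$ and is within $1/3$ of $\langle u,v\rangle^+$.

Set $\psi(z)=E_uA(u,uz)$, where $u$ is uniform and the product is coordinatewise. Then $\psi$ is within $1/3$ of $(\sum z_i)^+$. Its Fourier coefficients are $\int\hat f(S,\theta)\hat g(S,\theta)\,d\nu$. By Cauchy–Schwarz and Parseval, their absolute values sum to at most $W$.

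Given $y\in\{\pm1\}^m$, form a random $z$ from $m$ independent blocks. Block $i$ is $(y_i,y_i,y_i,y_i)$ with one uniformly chosen entry negated. Thus $\sum z_i=2\sum y_i$. A product of $0,1,2,3,4$ entries of block $i$ has expectation $1,\ y_i/2,\ 0,\ -y_i/2,\ -1$, respectively. So each monomial in $z$ averages to a monomial in $y$, whose coefficient is at most $2^{-d}$ in absolute value if its degree is $d$.

Discard from $E\psi(z)$ the terms of degree above $d=\lceil\log_23W\rceil$. This leaves a polynomial $p(y)$ within $2/3$ of $2(\sum y_i)^+$. Then $[p(y',1)-p(y',-1)]/4$ is within $1/3$ of majority on $y'\in\{\pm1\}^{m-1}$. By Paturi's theorem,

$$W\ge 2^{\kappa_0(m-1)}/6. \tag{2.4}$$

*Step 2:* Suppose instead that the approximating matrix $A$ has rank $N$. Choose an $N\times N$ submatrix of largest absolute determinant. By Cramer's rule, every row of $A$ is a combination of the $N$ selected rows, with coefficients in $[-1,1]$. So $A$ has a representation of weight at most $N(n+1)$, to which (2.4) applies.

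*Step 3:* Take the largest admissible $n$ with $\varepsilon\le\gamma_0/(135n^3)$. If $A$ is within $\varepsilon$ of $V$, then $(45n^3/\gamma)(A-b-\gamma'\sigma)$ is within $1/3$ of $\langle u,v\rangle^+$. If $A$ has weight $W$, this matrix has weight at most $45n^3(W+2)/\gamma_0$. If $A$ has length $N$, it has rank at most $N+n+1$. Since $n$ is of order $\varepsilon^{-1/3}$, (2.2) follows. □

[^2]: Gopalan, Meka, Raghavendra, Singhal and Wigderson (2025) likewise embed inner products in $E|X-Y|$. They show that estimating this quantity takes on the order of $\varepsilon^{-2/5}$ bits of randomized communication. By Theorem 0, the quantity itself is a product formula.

## 3. Bandit Problems with Switching Costs

No arm can fail in this section. Subsection 3.1 concerns values, and subsection 3.2 concerns decisions.

### 3.1. The Value Function

**Theorem 1** *(a) If $K\ge2$ and $0<c_1+c_2<1$, then (2.2) holds. (b) If $K=2$, and $c_1+c_2$ is zero or at least one, then $V$ is a product formula of weight 2.*

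**Proof of (a):** Any arms beyond the first two will be known to pay 0. A period on such an arm brings no reward or information and saves no cost, so we ignore them.

*Step 1:* Put $s=c_1+c_2$ and $w=\min\{s,(1-\delta)(1-s)/4\}$. The types of the two arms are

$$X=\begin{cases}1&\text{with probability }p,\\ c_2+wS_u&\text{otherwise,}\end{cases}\qquad Y=\begin{cases}1&\text{with probability }1-w,\\ wS_v'&\text{otherwise.}\end{cases}$$

Their means $\bar x$ and $\bar y=1-w+w^2/2$ do not depend on $(u,v)$. We restrict $p$ to $[p_0,1]$, where $p_0$ makes $\bar x=c_2+w$. Since $p_0(1-c_2-w/2)=w/2$, we have $p_0c_1\le w/2$.

*Step 2:* Suppose that arm 1 is played first and shows $x$. The continuation value is

$$\max\{x,\ -c_1+(1-\delta)\bar y+\delta E\max(Y,x-c_2)\}.$$

It equals 1 if $x=1$. Otherwise the second term is the larger, because $\bar y-c_1>c_2+w$. By (2.3),

$$Q_1=q(p)+\delta^2(1-p)w^2\sigma,$$

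where

$$q(p)=(1-\delta)\bar x+\delta p+\delta(1-p)\big[-c_1+(1-\delta)\bar y+\delta(1-w)+\delta w^2M_n\big].$$

The bracket lies in $[0,1-c_1]$.

Suppose instead that arm 2 is played first and shows $y<w$. Then $y-c_1\le c_2\le X$, so the option of coming back to arm 2 is worthless. The continuation value is $\max\{y,\bar x-c_2\}=\bar x-c_2$. Hence

$$Q_2=-c_1+(1-\delta)\bar y+\delta(1-w)+\delta w(\bar x-c_2),$$

which does not depend on $(u,v)$.

*Step 3:* At $p=1$, we have $q=1>Q_2$. At $p=p_0$,

$$q\le(1-\delta)c_2+\delta(1-c_1)+w\quad\text{and}\quad Q_2\ge\bar y-c_1\ge1-w-c_1,$$

so $Q_2-q\ge(1-\delta)(1-s)-2w>0$. By continuity, we may choose $p$ with $q(p)=Q_2$. For this choice,

$$p\le q(p)=Q_2\le(1-\delta)\bar y+\delta\le1-(1-\delta)w/2.$$

Therefore $V=\max\{Q_1,Q_2\}=Q_2+\gamma\sigma^+$, with $\gamma\ge\delta^2(1-\delta)w^3/2$. Lemma 1 applies.

**Proof of (b):** Zero costs give (1.1). Let $c_1+c_2\ge1$, with arbitrary priors, and suppose that leaving arm 1 is optimal. Staying forever would earn $r_1$, so $r_1\le Q_2\le1-c_1\le c_2$.

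Consider a later return to arm 1, when arm 2 has posterior mean $r_2'$. Even full knowledge of both arms is worth at most $r_1+r_2'$. The return thus yields at most $r_1+r_2'-c_2\le r_2'$, which is what staying on arm 2 earns.

Hence $Q_2=r_2-c_1$ whenever leaving is optimal, while $Q_2\ge r_2-c_1$ always. So $V=\max\{Q_1,r_2-c_1\}$, which is the equation of the stopping problem on arm 1. Consequently,

$$V=\varphi_1(G_1;r_2-c_1)=1-\int_0^1\varphi_1'(G_1;m)\,\mathbf 1\{r_2-c_1\le m\}\,dm.\qquad\square$$

### 3.2. Priority Rules

A complicated value function might still admit a simple optimal rule. In the example above, the best first move depends only on the sign of $\sigma$. We now exclude such an escape.

A ***priority rule of length*** $N$ assigns to each arm, in each regime, a formula $A_k(G)$ of length at most $N$. It plays an arm with the largest $A_k$, breaking ties by an order that depends only on the regime. The priority of an arm may thus depend on every prior. Index strategies have length 1, including those of Banks and Sundaram (1991) and Asawa and Teneketzis (1996).

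**Theorem 2** *Let $K=4$, $c_1=c_2=0$ and $c_3=c_4=c\in(0,1)$. There is $\kappa>0$ such that, for all small $\varepsilon$, a priority rule that earns at least $V-\varepsilon$ from every revealing prior has length at least $\exp(\kappa\varepsilon^{-1/4})$.*

**Proof:** We arrange that the best first move is the parity of an inner product. Put $b=(1+c)/2$. Choose $q\in(0,1)$ with $g:=q(1-b)-(1-q)c>0$, and then $h>0$ with $8h<\min\{(1-\delta)g,\,c,\,1-c\}$.

*Step 1:* Let $n=4m$, and let $e_1,e_2,e_3\in\{\pm1\}^4$ be orthogonal. Given $\xi,\zeta\in\{0,1\}^m$, build $u$ and $v$ in blocks. Block $i$ of $u$ is $e_1$ if $\xi_i=1$, and $e_2$ otherwise. Block $i$ of $v$ is $e_1$ if $\zeta_i=1$, and $e_3$ otherwise. Then $\langle u,v\rangle=4t$, where $t=\sum\xi_i\zeta_i$.

Arm 1 has type $b+h$ or $b+hS_u/2$, with equal probabilities. Arm 2 is the same with $S'_v$ in place of $S_u$. With these two arms alone, it is optimal to try one and keep it if it shows $b+h$. Otherwise one tries the other, which has the higher mean, and keeps the better of the two. By (2.3), either order earns

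$$\Phi=\Phi_0+\tau t,\qquad\tau=\frac{\delta^2h}{90n^3},\qquad\Phi_0\in[b,b+h].$$

*Step 2:* Define $D(j)=(-1)^j/(2m+2)$ for integers $0\le j\le m$, and $D(j)=0$ for other integers. Let $\mu(j)=D(j+1)-2D(j)+D(j-1)$. Summation by parts gives

$$\sum\mu(j)=\sum j\mu(j)=0,\qquad\sum\mu(j)\max\{j,t\}=D(t).$$

Since the signs of $D$ alternate, $\sum|\mu(j)|=2$. Thus $\mu^-$ and $\mu^+$ are probability distributions on $\{-1,\dots,m+1\}$ with the same mean. Let $J_3\sim\mu^-$ and $J_4\sim\mu^+$.

Arm $k\in\{3,4\}$ has type 1 with probability $q$. Otherwise it has the ***low*** type $\Phi_0-c+\tau J_k$. These two priors do not depend on $(\xi,\zeta)$, and they have a common mean $\bar x$.

*Step 3:* Keep the observations unchanged, but replace the rewards of arms 1 and 2 by $b$, and the low rewards by $b-c$. This alters every payoff by at most $2h$.

In the altered problem, suppose that no arm has shown 1, and that $i$ of the arms 3 and 4 are untried. Define

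$$y_0=b,\qquad y_i=q+(1-q)[(1-\delta)(b-c)+\delta(y_{i-1}-c)],$$

so that $y_2\ge y_1=b+g$. Substitution in (2.1) shows that the value is $y_i$ if the incumbent is arm 1 or 2, and $y_i-c$ if the incumbent is low. It also shows the following.

- If $i\ge1$, any action other than trying an untried arm among 3 and 4 loses at least $(1-\delta)(y_i-b)\ge(1-\delta)g$.
- If $i=0$, switching to a low arm loses $c$.

In the original problem, each of these actions therefore loses more than $4h$. So an optimal strategy tries arms 3 and 4 in some order, and stays on the first that shows 1. If both are low, it either stays on the second or moves for good to arms 1 and 2. Hence

$$Q_3=(1-\delta)\bar x+\delta q+\delta(1-q)\Big[-c+(1-\delta)\bar x+\delta q+\delta(1-q)\big(\Phi_0-c+\tau E\max\{J_4,t\}\big)\Big].$$

The same expression with $J_3$ gives $Q_4$. Thus

$$Q_3-Q_4=\delta^2(1-q)^2\tau\,\frac{(-1)^t}{2m+2}.$$

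*Step 4:* This difference has absolute value of order $m^{-4}$, and less than $h$. Take the largest $m$ for which that absolute value exceeds $\varepsilon$. The rule must then start with arm 3 when $t$ is even, and with arm 4 when $t$ is odd.

After adding a small constant to account for ties, $A_3-A_4$ is a matrix in $(\xi,\zeta)$ of rank at most $2N+1$, whose entries have the strict signs $(-1)^{\sum\xi_i\zeta_i}$. Forster (2002) proved that every real matrix with this sign pattern has rank at least $2^{m/2}$. Since $m$ is of order $\varepsilon^{-1/4}$, the result follows. □

## 4. Bandit Problems with Failing Arms

Switching is free in this section. If only the arm in use can fail, Theorem 0 applies directly, as Banks and Sundaram (1991) observed. Subsection 4.1 removes this restriction for two arms, and subsection 4.2 shows that it cannot be removed for three.

### 4.1. Two Arms

**Theorem 3** *Let $K=2$, with arbitrary priors and arbitrary $\lambda_k,\rho_k,a_k$. Then $V$ is a product formula. While both arms are alive, the optimal arms are those of largest index, for an index that depends only on the arm's own prior and on the environment.*

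**Proof:** We adapt the device by which Varaiya, Walrand and Buyukkoc (1985) convert payments on idle arms into rewards on the active arm. Let $H_k(G_k)$ be the value when only arm $k$ is alive, and let $H_0=\max\{a_1,a_2\}$. Write $j$ for the arm other than $k$, and put $\beta_k=\delta(1-\lambda_k)(1-\rho_j)$. Then

$$Q_k=(1-\delta)r_k+\beta_kP_kV+\delta(1-\lambda_k)\rho_jP_kH_k+\delta\lambda_k(1-\rho_j)H_j+\delta\lambda_k\rho_jH_0.$$

Set $\alpha_j=\delta\lambda_k(1-\rho_j)/(1-\beta_k)$ and $U=V-\alpha_1H_1-\alpha_2H_2$. Because $P_kH_j=H_j$, the terms in $H_j$ cancel, leaving

$$Q_k-\alpha_1H_1-\alpha_2H_2=R_k+\beta_kP_kU,$$

where

$$R_k=(1-\delta)r_k+[\delta(1-\lambda_k)\rho_j+\alpha_k\beta_k]P_kH_k-\alpha_kH_k+\delta\lambda_k\rho_jH_0.$$

The function $R_k$ is bounded and depends only on $G_k$. Theorem 0 applies to $U$ and gives both assertions. □

In the example of Banks and Sundaram (1991, section 4.2), $\delta=1/2$, arm 1 pays $1/2$ and then fails surely, and arm 2 has mean $p$ and never fails. The new indices are $1/4$ and $p/2$. They select arm 1 when $p<1/2$, as they should.

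### 4.2. Three Arms

**Theorem 4** *Let $K\ge3$, with $\rho_k=\lambda_k$ and $a_k=0$ for all $k$. If $\lambda_1,\lambda_2<1$ and $\lambda_3>0$, then (2.2) holds.*

**Proof:** Put $h=(1-\delta)^2/8$ and $w=h/2$. Arm 1 has type 1 or the ***low*** type $wS_u$, with equal probabilities. Arm 2 has type $h$ or the low type $wS_v'$, with equal probabilities. Arm 3 is known to pay $z\in[1/2,1]$. Any further arms pay 0.

Failures do not depend on actions, and information never hurts. Therefore

$$Q_k\ge Q_j\quad\text{whenever }r_k\ge r_j\text{ and arm }j\text{ is known or has failed.} \tag{4.1}$$

*Step 1:* Call a live arm ***large*** if it is arm 3, or if it is arm 1 and is not known to be low. Consider the auxiliary problem in which all rewards of at most $h$ are replaced by 0. This lowers every payoff by an amount in $[0,h]$.

If a large arm exists, the auxiliary value $V^\circ$ is at least $(1-\delta)/2$. Playing an arm that is not large earns at most $\delta V^\circ$, and so loses at least $(1-\delta)^2/2>h$. In the original problem, too, it is therefore optimal to play only large arms while one exists.

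By (4.1), arm 1 may be preferred to arm 3 once it has shown 1. If no arm is large, (4.1) also prescribes arm 2 whenever it is alive and not known to be low, since its mean then exceeds $w$. If no arm is large and all live arms are known, one plays the best of them.

These rules leave open only the states in which arm 1 is untried and arms 1 and 3 are both alive. If arm 2 has failed, the value and the best choice there do not depend on $(u,v)$, since $ES_u=1/2$. If arm 2 is alive, it is still untried, and the state is the initial one.

Thus $V=\max\{A_1,A_3\}$. Here $A_k$ is the payoff from playing $k$ whenever the state is the initial one, and following the optimal rules above elsewhere.

*Step 2:* Under either strategy, the arm played depends only on the failure times and on which arms are low, with one exception. When arm 3 has failed, and arms 1 and 2 are alive and known to be low, the reward is $w\max\{S_u,S'_v\}$. By (2.3),

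$$A_k=b_k(z)+\gamma_k\sigma,$$

where $b_k$ is continuous and $\gamma_k\in[0,1]$ does not depend on $z$.

Let $T\ge1$ be the first period in which arm 3 is dead, and put $s=(1-\lambda_1)(1-\lambda_2)$. With probability $s^t/4$, independently of $T$, arms 1 and 2 are both low and both alive in period $t$. On this event, the first strategy tries them in periods $0$ and $T$, provided that these precede $t$. The second tries them in periods $T$ and $T+1$. The exception therefore occurs for $t\ge T+1$ under the first strategy, and for $t\ge T+2$ under the second. Hence

$$\gamma_1-\gamma_3=\tfrac14(1-\delta)w\,E(\delta s)^{T+1}\ge\tfrac14(1-\delta)w\lambda_3(\delta s)^2>0.$$

*Step 3:* Take $u,v$ orthogonal, so that $A_k=b_k$. At $z=1/2$, (4.1) shows that starting with arm 1 is optimal. So $b_1\ge b_3$.

At $z=1$, consider the auxiliary problem. Starting with arm 3 instead of arm 1 gains $(1-\delta)/2$ at once. The forgone information costs at most $\delta(1-\delta)/2$, since arm 1, if still alive, can be tried in the next period. The net gain is at least $(1-\delta)^2/2>h$. So starting with arm 3 is optimal in the original problem, and $b_3\ge b_1$.

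Choose $z$ with $b_1(z)=b_3(z)$. Then $V=b_3+\gamma_3\sigma+(\gamma_1-\gamma_3)\sigma^+$ for all $(u,v)$, and Lemma 1 applies. □

Together with Theorems 0 and 3, and after relabeling the arms, this proves assertion (b) of the abstract.

## 5. Upper Bounds

In this section switching costs and failures may both be present.

**Theorem 5** *For every environment there are constants $C$ and $p$ such that, in every regime and for all small $\varepsilon$, the value is within $\varepsilon$ of a formula of size at most*

*(a) $\exp(C\varepsilon^{-p})$, uniformly over all priors;*

*(b) $\exp(\varepsilon^{-1/3}\log^C(1/\varepsilon))$, uniformly over revealing priors.*

Thus, under the hypotheses of Theorem 1(a) or Theorem 4, both $\log W(\varepsilon)$ and $\log N(\varepsilon)$ equal $\varepsilon^{-1/3}$ up to logarithmic factors. Approximating each $Q_k$ within $(1-\delta)\varepsilon/2$ and playing greedily also gives $\varepsilon$-optimal priority rules, with lengths of the same two forms.

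Size is subadditive and submultiplicative. A scalar multiple $\alpha A$ has size at most $1+|\alpha|$ times that of $A$, and $P_k$ does not increase size. The only difficult operation in the optimality equation is therefore

$$\max\{A,A'\}=\tfrac12(A+A'+|A-A'|). \tag{5.1}$$

### 5.1. Absolute Values

The next lemma uses coarse approximations often and fine ones rarely, in the spirit of multilevel Monte Carlo (Giles, 2008).

**Lemma 2** *Fix $\theta,\gamma\in(0,1)$. Let $A_0,\dots,A_J$ be formulas of sizes at most $e^{\ell_0}\le\dots\le e^{\ell_J}$, and put $A_{-1}=0$. Suppose that $|A_i-A_{i-1}|\le B\theta^i$ for all $i$, on some set of priors. On that set, $|A_J|$ is within $\gamma B\theta^J$ of a formula whose log size is at most*

$$C(\theta,\gamma)\sum_{i=0}^J\theta^{i-J}\big(\ell_i+J+1+|\log B|\big).$$

**Proof:** Put $D_i=A_i-A_{i-1}$, $R=B/(1-\theta)$ and $M=\lceil2\theta^{-J}/(\gamma(1-\theta))\rceil$. Since $|A_J|\le R$,

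$$|A_J|=\frac R2-\frac{4R}{\pi^2}\sum_{k\text{ odd}}\frac1{k^2}\operatorname{Re}\prod_{i=0}^J\exp\big(\sqrt{-1}\,\pi kD_i/R\big).$$

Dropping the terms with $k>M$ causes an error of at most $R/M$.

For $k\le M$, the $i$-th exponent has modulus at most $(k/M)z_i$, where $z_i=\pi M\theta^i$. Replace that exponential by its Taylor polynomial of degree $d_i-1$, where $d_i=\lceil e^2z_i\rceil+J-i+2$. The error is at most

$$(kz_i/M)^{d_i}/d_i!\le(k/M)^2e^{-d_i}.$$

As $\sum_ie^{-d_i}<1/2$, the error in the product is at most $(k/M)^2$. Summing over $k$ contributes at most $R/M$. The total error is thus at most $2R/M\le\gamma B\theta^J$.

The formula $\pi kD_i/R$ has size at most $s_i=2e^{\ell_i}(1+\pi M/R)$. Expand each product of Taylor polynomials and take the real parts of its coefficients, which have modulus at most 1. The result has size at most $\prod_i(1+s_i)^{d_i}$. Finally, $d_i=O(\theta^{i-J})$ and $\log M=O(J+1)$, which gives the stated bound. □

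### 5.2. Arbitrary Priors

**Proof of Theorem 5(a):** Fix $\theta\in(\delta,1)$, and let $\Lambda\ge2/\theta$ be a constant to be chosen. We construct, for every regime, formulas $V_t$ with error at most $\theta^t$ and log size at most $\Lambda^{t+1}$. Start with $V_0=0$.

Given $V_0,\dots,V_t$, substitution in (2.1) approximates each $Q_k$, for each $i\le t$, with error $\delta\theta^i$ and log size at most $C_1\Lambda^{i+1}$. We claim that $\max_{j\le k}Q_j$ has approximations, for each $i\le t$, with error

$$\big[\delta+(k-1)(\theta-\delta)/K\big]\theta^i$$

and log size at most $C_k\Lambda^{i+1}$. Here $C_k$ depends on neither $t$ nor $\Lambda$.

To pass from $k-1$ to $k$, consider the differences between the approximations to $\max_{j<k}Q_j$ and those to $Q_k$. They satisfy the hypothesis of Lemma 2 with a constant $B\ge1$. The maximum of two approximations errs by no more than the worse of them. So apply (5.1) and Lemma 2, with $\gamma=(\theta-\delta)/(KB)$, for each $J\le t$. The size bound follows from $\sum_{i\le J}\theta^{i-J}\Lambda^{i+1}\le2\Lambda^{J+1}$ and $(J+1)\theta^{-J}\le\Lambda^J$.

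Let $V_{t+1}$ be the approximation obtained for $k=K$ and $i=t$. Its error is at most $\theta^{t+1}$. Its log size is at most $\Lambda^{t+2}$, provided that $\Lambda\ge C_K$. The theorem follows with $p=\log\Lambda/\log(1/\theta)$. □

### 5.3. Revealing Priors

**Proof of Theorem 5(b):** Put $h=\varepsilon^{2/3}$ and $L=\log(1/\varepsilon)$. We first locate each prior to within $h$, and then approximate the remaining variation of the value.

*Step 1:* For laws $F,F'$ on $[0,1]$, let

$$d(F,F')=\sup_{t\in[0,1]}\Big|\int(y-t)^+\,d(F-F')(y)\Big|.$$

Every convex, nondecreasing, 1-Lipschitz function $\psi$ on $[0,1]$ is a constant plus a subprobability mixture of the functions $(y-t)^+$. Hence $|\int\psi\,d(F-F')|\le d(F,F')$.

Bronshtein (1976) showed that the convex 1-Lipschitz functions from $[0,1]$ to itself can be covered by $\exp(O(h^{-1/2}))$ sup-norm balls of radius $h/2$. Apply this to the functions $t\mapsto\int(y-t)^+dF$. The laws are then partitioned into $\exp(O(h^{-1/2}))$ measurable cells of diameter at most $h$.

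A ***box*** is a product of $K$ cells. Fix a point $F^0$ in each box, and write $\tilde H=H-H(F^0)$ for a function $H$ on that box. Call $H$ ***tame*** if, for some constant $C$:

- $|\tilde H|\le Ch$; and
- for each $\eta\in[\varepsilon,h]$, $\tilde H$ is within $C\eta$, on the box, of a formula of log size at most $(h/\eta)L^C$.

The constant must be uniform in $\varepsilon$, in the box, and in any auxiliary parameters.

*Step 2:* Linear combinations of boundedly many tame functions, with bounded coefficients, are tame. We show that the maximum of two tame functions $H,H'$ is tame as well.

Let $g=H(F^0)-H'(F^0)$. If $|g|>2Ch$, the same function is the larger throughout the box, and there is nothing to prove. Otherwise $|H-H'|\le4Ch$. Let $J$ be the largest integer with $h2^{-J}\ge\eta$. For $i\le J$, let $A_i$ be $g$ plus the difference of the approximations to $\tilde H$ and $\tilde H'$ at level $h2^{-i}$.

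Lemma 2 applies with $\theta=\gamma=1/2$ and $B$ a constant multiple of $h$. It approximates $|H-H'|$ within $O(\eta)$, with log size of order

$$\sum_{i\le J}2^{J-i}\big(2^iL^C+L\big)\le(h/\eta)L^{O(1)}.$$

By (5.1), the maximum is tame.

*Step 3:* Let $V_U(F,x,\omega)$ be the value when $U$ is the set of untried arms and $x$ lists the types of the others. A fixed strategy has a payoff that is affine in $x$, with nonnegative coefficients summing to at most 1. So $V_U$ is convex, nondecreasing and 1-Lipschitz in each coordinate of $x$.

We prove by induction on $|U|$ that $V_U$ is tame, uniformly in $x$. The case $U=\emptyset$ is trivial. Trying a live arm $k\in U$ yields $Q_k=-c(\omega,k)+\int\psi(F,y)\,F_k(dy)$, where

$$\psi(F,y)=(1-\delta)y+\delta\sum_{\omega'}\pi(\omega'|\omega,k)\,V_{U\setminus\{k\}}(F,(x,y),\omega').$$

The function $\psi$ is convex, nondecreasing and 1-Lipschitz in $y$. By induction it is tame, uniformly in $y$. Now

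$$\tilde Q_k=\int\tilde\psi(F,y)\,F_k(dy)+\int\psi(F^0,y)\,(F_k-F_k^0)(dy).$$

The second term depends only on $F_k$, and is at most $h$ in absolute value by Step 1. In the first term, round $y$ down to a multiple of $\eta$, at a cost of at most $2\eta$. Then replace $\tilde\psi$ by its approximation at each grid point. The result is a sum of at most $1+1/\eta$ formulas, each multiplied by an $F_k$-probability. This adds $O(L)$ to the log size, so $Q_k$ is tame.

Until the next trial of an untried live arm, only the regime changes. That stage is a finite dynamic program, with boundedly many stationary strategies. Hence $V_U$ is the maximum of boundedly many expressions. Each is a term independent of $F$, plus a subprobability combination of the trial values just considered. By Step 2, $V_U$ is tame.

*Step 4:* Take $U=\{1,\dots,K\}$ and $\eta=\varepsilon$. On each box, add $V(F^0)$ to the approximation of $\tilde V$, and multiply by the indicator of the box, which has size 1. Summing over boxes gives error $O(\varepsilon)$ and log size

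$$O(h^{-1/2})+(h/\varepsilon)L^{O(1)}\le\varepsilon^{-1/3}L^{O(1)}.$$

Rescaling $\varepsilon$ completes the proof. □
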